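# Choosing Seeds Obliviously for Sparsest Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Garg packs cuts into an $n$-point metric by growing balls around seed sets. His seed weights are *oblivious*, that is, independent of the metric, and they lose a factor of at most $2\mathcal H(n)$, where $\mathcal H(n)$ is the harmonic sum. We show that the best factor for oblivious seed weights lies between $\lfloor\log_2 n\rfloor$ and $1+\log_2 n$. For undirected node-capacitated networks with $n$ uncapacitated terminals, we bound the max-flow min-cut ratio by $3+\log_2 n$. We prove that no oblivious packing of two-sided cuts in the space of distance vectors, whether it uses seeds or not, guarantees less than $(1-o(1))\log_2 n$ for such networks. The proof rests on an isoperimetric inequality for the supremum norm. For each fixed $p\ge1$ we also determine the leading constant for embeddings into $L_p$ by oblivious random nonexpansive coordinates. All our lower bounds concern rounding methods and not the max-flow min-cut ratio itself.

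## 1 Introduction

In a multicommodity flow problem several commodities share an undirected capacitated network, and each has a demand to be carried between two terminals. The *throughput* $f$ is the largest fraction of all demands that can be carried at once. The *sparsity* of a cut is its capacity divided by the demand it separates. The least sparsity, $\alpha$, is an upper bound on $f$.

Leighton and Rao [11] showed that $\alpha/f=O(\log n)$ for uniform demands and that this order is tight. Linial, London and Rabinovich [12] and Aumann and Rabani [2] extended the bound to arbitrary demands. They used Bourgain's embedding [7], whose coordinates are distances to random sets.

Garg [10] recast that embedding as a packing of cuts. One runs Dijkstra's algorithm from a *seed* set $S$ and records the cuts it passes through. With weight proportional to $1/(|S|\binom n{|S|})$ on each seed, he obtains $\alpha/f\le2\mathcal H(n)$, and he finds the exact worst case for these weights.

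The weights are fixed before the network is seen, and a vertex needs only its own distances to know its side of each cut. This raises two questions. Which oblivious weights are best? And could another oblivious use of the distances do better than taking their minimum over a seed?

We answer the first question to within an additive 2. The best factor lies between $\lfloor\log_2n\rfloor$ and $1+\log_2n$ (Theorem 3.1). The upper bound comes from an $\ell_1$ metric with a closed form,

$$\int_0^\infty\log_2\frac{|B(u,t)\cup B(v,t)|^2}{|B(u,t)|\,|B(v,t)|}\,dt,$$

where $B(u,t)$ is the ball of radius $t$ about $u$. Weights tailored to the metric gain at most a factor $2+o(1)$ in the worst case (Theorem 3.2).

We answer the second question for node cuts. Seeds give $\alpha/f\le3+\log_2n$ in node-capacitated networks with $n$ uncapacitated terminals (Theorem 5.1). Our main result, Theorem 5.2, says that no oblivious packing of two-sided cuts in the space of distance vectors improves the leading constant. This covers seeds with head starts, soft minima, order statistics, and rules that are not monotone in the distances.

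Seeds are also asymptotically optimal, for every fixed $p\ge1$, among embeddings into $L_p$ by oblivious random nonexpansive coordinates (Theorem 7.1). For $p=2$ the optimal factor is $(2\sqrt3/\pi+o(1))\ln n$.

These lower bounds do not determine the leading constant of $\alpha/f$. For edge cuts they also leave room for packings of other kinds.

Work since [10] has mostly concerned orders of growth. Feige, Hajiaghayi and Lee [9] proved the logarithmic bound for node capacities, and our passage from seeds to node cuts is their rounding of line embeddings. Matoušek [13] found the order $(\log n)/p$ for $L_p$. Averages of nonexpansive coordinates are studied in [14], and limits of seed embeddings in [3]. Semidefinite programming gives better approximation ratios [1, 8], but it does not bound $\alpha/f$. For seed embeddings and for node cuts we know of no earlier explicit constant smaller than the one that follows from [10].

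Section 2 fixes notation. Section 3 describes the new weights, and Section 4 proves the bounds for seeds. Section 5 treats node cuts, Section 6 proves the main theorem, and Section 7 treats $L_p$.

## 2 Notation and Preliminaries

Let $V$ be a set of $n\ge2$ vertices and $l$ a metric on $V$. Distinct vertices may be at distance zero, as they may in a solution of the linear program. We write $B(u,t)=\{z:l(u,z)\le t\}$ and $l(u,S)=\min_{z\in S}l(u,z)$. The *distance vector* of $u$ is $l_u=(l(u,z))_{z\in V}\in\mathbf R^n$.

*Seed weights* are numbers $w(S)\ge0$, one for each nonempty $S\subseteq V$. For every $S$ and every $t\ge0$, give the cut defined by $\{u:l(u,S)\le t\}$ the value $w(S)\,dt$. The cuts that separate $u$ from $v$ then have total value

$$\hat l(u,v)=\sum_S w(S)\,|l(u,S)-l(v,S)|.$$

We call $|l(u,S)-l(v,S)|$ the *contribution* of $S$ to the edge $(u,v)$. It is at most $l(u,v)$, and

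$$|l(u,S)-l(v,S)|=\int_0^\infty\mathbf 1[S\text{ meets exactly one of }B(u,t),B(v,t)]\,dt.\tag{1}$$

The weights have *ratio $D$ on $l$* if $l/D\le\hat l\le l$. They have *oblivious ratio $D$* if they have ratio $D$ on every metric on $V$. By linear programming duality, an oblivious ratio $D$ implies $\alpha\le Df$ in every edge-capacitated network on $V$ [10, Section 3].

The weights are *symmetric* if $w(S)$ depends only on $|S|$. In that case, for $1\le j\le n$, let $\phi(j)$ be the total weight of the seeds that miss a given set of $j$ vertices.

**Claim 2.1** *For symmetric weights $\phi$ is convex, $\phi(n)=0$, and*

$$\hat l(u,v)=\int_0^\infty\Big(\phi(|B(u,t)|)+\phi(|B(v,t)|)-2\phi(|B(u,t)\cup B(v,t)|)\Big)\,dt.$$

**Proof:** The formula follows from (1) by inclusion and exclusion. No seed misses $V$, so $\phi(n)=0$. The difference $\phi(j)-\phi(j+1)$ is the weight of the seeds that miss $j$ given vertices and contain one further given vertex. This does not increase with $j$. ■

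For $\lambda>0$, let $\pi_\lambda$ be the distribution of a set that contains each vertex independently with probability $1-e^{-\lambda}$. Such a set misses $j$ given vertices with probability $e^{-\lambda j}$. We shall use Frullani's integral,

$$\int_0^\infty(e^{-a\lambda}-e^{-b\lambda})\frac{d\lambda}\lambda=\ln\frac ba\qquad(a,b>0).\tag{2}$$

A function $\Phi:\mathbf R^n\to\mathbf R$ is *nonexpansive* if $|\Phi(x)-\Phi(x')|\le\|x-x'\|_\infty$ for all $x,x'$. A seed $S$ corresponds to the nonexpansive function $\min_{z\in S}x_z$. We write $t_+=\max(t,0)$. Families of sets and of functions are assumed jointly measurable.

## 3 Seed Weights

Before scaling, Garg's weights have $\phi(j)=\mathcal H(n)-\mathcal H(j)$. For two disjoint balls of $j$ vertices each, the integrand in Claim 2.1 is then $2\mathcal H(2j)-2\mathcal H(j)$. This tends to $2\ln2$, but it is only 1 when $j=1$.

To serve all sizes equally we replace the harmonic sum by the logarithm. Put $w^*(V)=0$ and

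$$w^*(S)=\int_0^\infty\pi_\lambda(S)\,\frac{d\lambda}\lambda\qquad(\emptyset\ne S\ne V).$$

The integral converges at both ends. By (2), these weights have

$$\phi(j)=\int_0^\infty(e^{-\lambda j}-e^{-\lambda n})\frac{d\lambda}\lambda=\ln\frac nj.\tag{3}$$

**Theorem 3.1** *The weights $w^*/\ln(2n)$ have oblivious ratio $1+\log_2n$. No seed weights have oblivious ratio less than $\lfloor\log_2n\rfloor$.*

Since $1+\log_2n<2\mathcal H(n)$, this improves the bound of [10] for every $n$. The next theorem limits what can be gained by seeing the metric first.

**Theorem 3.2** *Let $n\ge4$ and $D<\frac12(\lfloor\log_2n\rfloor-1)$. There is a metric on $n$ vertices on which no seed weights have ratio $D$.*

## 4 Proofs of Theorems 3.1 and 3.2

The following two lemmas are the two halves of Theorem 3.1.

**Lemma 4.1** *For the weights $w^*$ and every metric, $\;l\cdot\ln2\le\hat l\le l\cdot\ln(2n)$.*

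**Proof:** By Claim 2.1 and (3),

$$\hat l(u,v)=\int_0^\infty\ln\frac{|B(u,t)\cup B(v,t)|^2}{|B(u,t)|\,|B(v,t)|}\,dt.$$

The integrand is nonnegative. For $t<l(u,v)/2$ the balls are disjoint, and the integrand is at least $\ln4$ because $(a+b)^2\ge4ab$. This gives the lower bound.

A seed containing both $u$ and $v$ contributes nothing. The remaining seeds have total weight $2\phi(1)-\phi(2)=\ln(2n)$, and each contributes at most $l(u,v)$. ■

**Lemma 4.2** *If seed weights have oblivious ratio $D$, then $D\ge\lfloor\log_2n\rfloor$.*

**Proof:** Let $J=\lfloor\log_2n\rfloor$. Since $D\ge1$, we may assume $J\ge2$. Averaging over all permutations of $V$ preserves an oblivious ratio, so we may also assume that the weights are symmetric.

First place $u$ at the point 0 of the real line, $v$ at 1, and all other vertices at 2. Claim 2.1 gives

$$2\phi(1)-\phi(2)=\hat l(u,v)\le1.$$

Next we use the three-point configurations from Garg's analysis. For $a\le n/2$, place $a$ vertices including $u$ at 0, place $a$ vertices including $v$ at 1, and place the rest at $1/2$. Then

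$$1/D\le\hat l(u,v)=\phi(a)-\phi(2a)+\phi(n-a).$$

Sum this over $a=1,2,4,\dots,2^{J-2}$, counting $a=1$ twice. There are $J$ terms, and the values of $a$ add up to $m=2^{J-1}\le n/2$. Convexity and $\phi(n)=0$ give $\phi(n-a)\le a\,\phi(m)/(n-m)$. Hence

$$J/D\le2\phi(1)-\phi(2)-\phi(m)+\frac m{n-m}\phi(m)\le1.\qquad■$$

For Theorem 3.2 we use a tree-like metric. Metrics of this kind were used against seed embeddings in [3].

**Proof of Theorem 3.2:** Let $J=\lfloor\log_2n\rfloor-1$. A copy of a vertex at distance zero acts in a seed exactly as the original does, so we may assume $n=2^{J+1}$.

Fix a small $\eta>0$ and take the leaves of a complete binary tree of depth $J$. Two distinct leaves whose lowest common ancestor has depth $j$ are at distance $\eta^j$. Attach a pendant vertex $u'$ to each leaf $u$ at distance $\eta^J$. Suppose that $w$ has ratio $D$ on this metric. We may assume $w(V)=0$.

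A seed contributes the full length of $(u,u')$ unless it contains both ends. So the seeds that miss $u$ or $u'$ have total weight at most 1. In particular, all seeds together have weight at most $2^J$.

Fix a seed $S$. Call a node of the tree *hit* if $S$ contains $u$ or $u'$ for some leaf $u$ in its subtree. Let $\theta_j$ be the fraction of nodes at depth $j$ that are hit, so that $\theta_0=1$. At depth $j<J$, the fraction of nodes with exactly one hit child is $2(\theta_j-\theta_{j+1})$.

For each internal node choose leaves $u,v$ in the subtrees of its two children. The contribution of $S$ to $(u,v)$, divided by $l(u,v)$, is zero if neither child is hit. It is at most 1 if one child is hit, and at most $2\eta$ if both are. Average these quotients over each depth and sum over the $J$ depths. The result is at most $2(1-\theta_J)+2J\eta$.

Now sum over the seeds. The bound for the pendant edges gives $\sum_Sw(S)(1-\theta_J)\le1$. Therefore $J/D\le2+2^{J+1}J\eta$. Since $D<J/2$, this is false for small $\eta$. ■

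## 5 Sparsest Node Cuts

Consider a connected undirected network with a set $V$ of $n$ terminals and any number of other nodes. Demands $\mathbf d(u,v)$ are between terminals. Each non-terminal $v$ has a capacity $\mathbf c(v)$, while terminals and edges have unlimited capacity. A terminal of limited capacity can be modelled by attaching a pendant terminal to it, and an edge of limited capacity by subdividing it. We assume that $f$ is finite.

A *node cut* is a partition $(L,C,R)$ of the nodes, with no terminal in $C$ and no edge between $L$ and $R$. Its sparsity is $\mathbf c(C)$ divided by the demand between $L$ and $R$. By duality there are node lengths $\xi(v)\ge0$, zero on the terminals, for which

$$f=\frac{\sum_v\mathbf c(v)\xi(v)}{\sum_{\{u,v\}}\mathbf d(u,v)\,l(u,v)}.\tag{4}$$

Here $l$ is the metric on $V$ given by least total node length along a path.

For a node $v$ and a terminal $z$, let $g_v(z)$ be the least length of a path from $z$ to $v$, not counting $\xi(v)$. Associate with $v$ the cube

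$$Q_v=g_v+[0,\xi(v)]^n\subseteq\mathbf R^n.$$

The cube of a terminal $u$ is the single point $l_u$. If $v$ and $v'$ are adjacent, then $g_v(z)\le g_{v'}(z)+\xi(v')$ for all $z$, and likewise with their roles exchanged. So adjacent nodes have intersecting cubes.

A set $A\subseteq\mathbf R^n$ *splits* a cube if the cube meets both $A$ and its complement. Every set $A$ now defines a node cut. Put $v$ in $L$ if $Q_v\subseteq A$, in $C$ if $A$ splits $Q_v$, and in $R$ otherwise. This leads to a notion of oblivious rounding that makes no reference to seeds.

An *oblivious node packing of ratio $D$* is a $\sigma$-finite measure $y$ on a family of closed sets $A\subseteq\mathbf R^n$ with the following two properties.

1. For every axis-parallel cube of side $s$, the sets that split it have measure at most $s$.
2. For every metric $l$ on $V$ and all $u,v\in V$, the sets containing exactly one of $l_u,l_v$ have measure at least $l(u,v)/D$.

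Integrate the capacity and the separated demand of the corresponding node cuts against $y$. By (4), some node cut has sparsity at most $Df$.

**Theorem 5.1** *There is a probability distribution on seeds for which*

$$\mathbf E\,|l(u,S)-l(v,S)|\ge\frac{l(u,v)}{3+\log_2n}$$

*for every metric and all $u,v$. It gives an oblivious node packing of ratio $3+\log_2n$. Hence every network as above has a node cut of sparsity at most $(3+\log_2n)f$.*

**Proof:** On nonempty sets take

$$w(S)=\int_0^{\ln2}\pi_\lambda(S)\frac{d\lambda}\lambda+2\ln2\cdot\pi_{\ln2}(S).$$

Since $1-e^{-\lambda n}\le\min(1,\lambda n)$ and $1+\ln\ln2<\ln2$, the total weight is at most

$$1+\ln(n\ln2)+2\ln2\le(3+\log_2n)\ln2.$$

Take disjoint sets of sizes $a,b\ge1$, and put $m=(a+b)/2$. Under $\pi_\lambda$ the probability of meeting exactly one of them is

$$e^{-\lambda a}+e^{-\lambda b}-2e^{-2\lambda m}\ge2(e^{-\lambda m}-e^{-2\lambda m}).$$

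The second term of $w$ pays for the omitted range of $\lambda$. Indeed, since $m\ge1$,

$$\int_{\ln2}^\infty(e^{-\lambda m}-e^{-2\lambda m})\frac{d\lambda}\lambda=\int_{\ln2}^{2\ln2}e^{-\lambda m}\frac{d\lambda}\lambda\le2^{-m}\ln2\le2\ln2\,(2^{-m}-4^{-m}).$$

By (2), the seeds meeting exactly one of the two sets thus have weight at least $2\ln2$. Applying (1) for $t<l(u,v)/2$ gives $\hat l\ge l\cdot\ln2$. Dividing by the total weight gives the distribution.

Finally, give the set $\{x:\min_{z\in S}x_z\le t\}$ the measure $\Pr[S]\,dt$. For fixed $S$, a cube of side $s$ is split for $t$ in an interval of length $s$. So both properties hold. ■

To find such a cut, let $D=3+\log_2n$ and $0<\epsilon<1$. The demand-weighted contribution of a random seed, divided by the denominator of (4), lies in $[0,1]$ and has mean at least $1/D$. It is therefore at least $(1-\epsilon)/D$ with probability at least $\epsilon/D$. So the runs from $\lceil D/\epsilon\rceil$ independent seeds contain a cut of sparsity at most $Df/(1-\epsilon)$ with probability at least $1-1/e$.

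**Theorem 5.2** *Every oblivious node packing for $n$ terminals has ratio at least $(1-o(1))\log_2n$, where the $o(1)$ depends only on $n$.*

## 6 Proof of Theorem 5.2

We construct a random metric in which two vertices at distance 1 have almost independent distance vectors. An isoperimetric inequality then shows that any set which often separates these vectors must often split a small cube.

Let $Z$ be an exponential random variable of mean 1. For $\beta,\gamma\in(0,\frac12]$, let $\mu(\beta,\gamma)$ be the law of a variable that equals $-Z$ with probability $\beta$, equals $Z$ with probability $\gamma$, and equals 0 otherwise. Fix $\theta\in(0,1)$ and write

$$\nu_\delta=\mu(\theta\delta,(1-\theta)\delta).$$

Let $\nu$ be $\nu_\delta$ conditioned on being nonzero. It does not depend on $\delta$.

**Lemma 6.1** *Let $\Phi:\mathbf R^n\to\mathbf R$ be nonexpansive and $0<\delta\le\frac14$. Let $X,X'$ be independent with law $\nu_\delta^n$, and put $q(c)=\Pr[\Phi(X)>c]$.*

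*(i) With $r=\ln\frac{\sqrt2}{1-\delta}$, every real $c$ satisfies*

$$q(c)(1-q(c))\le\nu_{\sqrt2\delta}^n\{x:|\Phi(x)-c|\le r\}.$$

*(ii) If $a\ge0$ and $\delta(1+e^a)\le\frac12$, then*

$$\mathbf E(\Phi(X)-\Phi(X')-a)_+\le\ln\frac{1+e^{-a}}{1-\delta}.$$

*(iii) If $m$ is a median of $\Phi(X)$, then $\Pr[|\Phi(X)-m|>t]\le Ke^{-t/K}$ for all $t\ge0$, where $K$ is an absolute constant.*

Part (i) is used in this section, and the other parts in Section 7. Isoperimetry for the supremum norm was studied by Bobkov [5] and Barthe [4], and (iii) is of a standard kind. The usual comparison with a product of logistic measures gives $\mathbf E|\Phi(X)-\Phi(X')|\le2$. We need the constant $2\ln2$, which appears as $\delta\to0$.

The proof combines coordinatewise rearrangement with a two-sided form of the superposition argument for threshold functions [6].

**Claim 6.1** *There is a nonexpansive $\Psi$, nondecreasing in every coordinate, such that for every $\delta\in(0,\frac12]$ the law of $\Psi$ under $\mu(\delta,\delta)^n$ equals the law of $\Phi$ under $\nu_\delta^n$.*

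**Proof:** For a continuous $g:\mathbf R\to\mathbf R$ and $t\ge0$, define

$$g^*(t)=\min\{c\ge g(0):\nu\{g>c\}\le e^{-t}\},\qquad g^*(-t)=-(-g)^*(t).$$

Then $g^*$ is nondecreasing and $g^*(0)=g(0)$. Also, $g_1\le g_2$ implies $g_1^*\le g_2^*$.

For $c\ge g(0)$ we have $g^*(Z)>c$ exactly when $e^{-Z}<\nu\{g>c\}$. Since $e^{-Z}$ is uniform on $(0,1)$,

$$\mu(\delta,\delta)\{g^*>c\}=\delta\,\nu\{g>c\}=\nu_\delta\{g>c\}.$$

The same argument applies to $\{g^*<c\}$ and $\{g<c\}$ for $c\le g(0)$. So $g^*$ under $\mu(\delta,\delta)$ has the law of $g$ under $\nu_\delta$.

Apply this operation to one coordinate of $\Phi$, for every setting of the others. We check that the result is nonexpansive. Take two settings of the other coordinates at distance at most $s$, and let $g_1,g_2$ be the corresponding functions of one variable. Then

$$g_1(x)\le g_2(x')+s\quad\text{whenever }|x-x'|\le s.\tag{5}$$

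As $g_2^*$ is nondecreasing, it suffices to show that $g_1^*(t)\le g_2^*(t-s)+s$ for every real $t$. There are three cases.

- *$t\ge s$.* Let $c=g_2^*(t-s)$, so that $g_2(0)\le c$ and $\nu\{g_2>c\}\le e^{s-t}$. By (5), the set $\{g_1>c+s\}$ avoids $[-s,s]$. Moving each of its points a distance $s$ towards the origin maps it into $\{g_2>c\}$ and multiplies its $\nu$-measure by $e^s$. Hence $\nu\{g_1>c+s\}\le e^{-t}$. Since also $g_1(0)\le c+s$, we get $g_1^*(t)\le c+s$.
- *$0\le t\le s$.* Since $\nu\{|x|>t\}=e^{-t}$, we have $g_1^*(t)\le\max_{|x|\le t}g_1(x)$. Likewise $g_2^*(t-s)\ge\min_{|x'|\le s-t}g_2(x')$. Now use (5).
- *$t\le0$.* Apply the first case to the pair $(-g_2,-g_1)$ at the point $s-t$.

The operation preserves order, so it preserves monotonicity in the other coordinates. Applying it to each coordinate in turn gives $\Psi$. The equality of laws follows from Fubini's theorem. ■

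**Claim 6.2** *The laws $\mu(\beta,\gamma)$ and $\mu(\beta',\gamma')$ can be coupled so that the two variables always differ by at most $\max(|\ln(\beta/\beta')|,|\ln(\gamma/\gamma')|)$.*

**Proof:** For $U$ uniform on $(0,1)$, the variable

$$\Big(\ln\frac\gamma{1-U}\Big)_+-\Big(\ln\frac\beta U\Big)_+$$

has law $\mu(\beta,\gamma)$. The first term vanishes for $U\le\frac12$ and the second for $U\ge\frac12$. Use the same $U$ for both laws. ■

**Proof of Lemma 6.1:** By Claim 6.1 we may replace $\Phi$ by $\Psi$. At the same time we replace $\nu_\delta$ by $\mu(\delta,\delta)$ and $\nu_{\sqrt2\delta}$ by $\mu(\sqrt2\delta,\sqrt2\delta)$.

Let $a$ be as in (ii). By Claim 6.2 there is a vector $Y$ with law $\mu(\delta e^{-a},\delta e^a)^n$, independent of $X$, such that $\|Y-X'\|_\infty\le a$. When $a=0$ we take $Y=X'$. In each coordinate define

$$(X_z^-,X_z^+)=\begin{cases}(\min(X_z,Y_z),\;X_z)&\text{if }X_z<0,\\(Y_z,\;\max(X_z,Y_z))&\text{if }X_z\ge0.\end{cases}$$

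Then, coordinate by coordinate,

$$X\le X^+,\qquad X^-\le Y,\qquad X^-\le X^+.\tag{6}$$

For $t\ge0$ the tails of the new variables satisfy

$$\begin{aligned}
\Pr[X_z^+<-t]&=\delta e^{-t},&\Pr[X_z^+>t]&\le\delta(1+e^a)e^{-t},\\
\Pr[X_z^-<-t]&\le\delta(1+e^{-a})e^{-t},&\Pr[X_z^->t]&=(1-\delta)\delta e^ae^{-t}.
\end{aligned}$$

Thus $X_z^+$ is stochastically at most $\mu^+$, and $X_z^-$ is stochastically at least $\mu^-$, where

$$\mu^+=\mu\big(\delta,\;\delta(1+e^a)\big),\qquad\mu^-=\mu\big(\delta(1+e^{-a}),\;(1-\delta)\delta e^a\big).$$

Let $W^+$ and $W^-$ have laws $(\mu^+)^n$ and $(\mu^-)^n$. The coordinates are independent and $\Psi$ is nondecreasing. So $\Psi(X^+)$ is stochastically at most $\Psi(W^+)$, and $\Psi(X^-)$ is stochastically at least $\Psi(W^-)$.

*Part (ii).* We have $\Psi(Y)\le\Psi(X')+a$. With (6) this gives

$$(\Psi(X)-\Psi(X')-a)_+\le\Psi(X^+)-\Psi(X^-).$$

The expectation of the right side is at most $\mathbf E\Psi(W^+)-\mathbf E\Psi(W^-)$. By Claim 6.2, $W^+$ and $W^-$ can be coupled within distance $\ln\frac{1+e^{-a}}{1-\delta}$. This proves (ii).

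*Part (i).* Take $a=0$. The event $\Psi(X)>c\ge\Psi(X')$ implies $\Psi(X^+)>c\ge\Psi(X^-)$. Since $\Psi(X^-)\le\Psi(X^+)$ always holds,

$$q(c)(1-q(c))\le\Pr[\Psi(W^+)>c]-\Pr[\Psi(W^-)>c].\tag{7}$$

Here $\mu^+=\mu(\delta,2\delta)$ and $\mu^-=\mu(2\delta,(1-\delta)\delta)$. By Claim 6.2, each of $W^+,W^-$ can be coupled within distance $r$ of a vector $W$ with law $\mu(\sqrt2\delta,\sqrt2\delta)^n$. The right side of (7) is therefore at most $\Pr[\Psi(W)>c-r]-\Pr[\Psi(W)>c+r]$. This proves (i).

*Part (iii).* Each of $W^+,W^-$ in (7) can also be coupled within distance $\ln2$ of $X$. Hence

$$q(c)(1-q(c))\le q(c-\ln2)-q(c+\ln2).$$

For $c\ge m$ the left side is at least $\frac12q(c+\ln2)$, so $q(c+\ln2)\le\frac23q(c-\ln2)$. For $c<m$ we get in the same way $1-q(c-\ln2)\le\frac23(1-q(c+\ln2))$. Iterating these inequalities proves (iii). ■

We now construct the random metric. For large $n$, put

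$$\delta=\theta=\frac1{\ln n},\qquad h=2\ln n-6\ln\ln n.$$

Independently for each $z\in V$, draw the pair $(X_z,\tilde X_z)$ as follows.

- It is $(-Z,Z)$ with probability $\delta^2$, and $(Z,-Z)$ with probability $\delta^2$.
- It is $(Z,0)$ with probability $\delta-2\delta^2$, and $(0,Z)$ with probability $\delta-2\delta^2$.
- Otherwise it is $(0,0)$.

Both $X$ and $\tilde X$ have law $\nu_\delta^n$. We always have $X_z+\tilde X_z\ge0$, which will give the triangle inequality. The pairs in the second line make the correlation between the two vectors small.

**Claim 6.3** *There is a $\rho=O(\sqrt\delta)$ such that all square-integrable $F,G$ satisfy*

$$|\mathrm{Cov}(F(X),G(\tilde X))|\le\rho\sqrt{\mathrm{Var}\,F(X)\;\mathrm{Var}\,G(\tilde X)}.$$

**Proof:** Witsenhausen [15] proved that if this inequality holds for each of several independent pairs, then it holds with the same $\rho$ for the two vectors they form. So consider one coordinate.

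Subtracting constants, assume $F(0)=G(0)=0$, and let $\|\cdot\|$ be the norm of $L_2(\nu_\delta)$. By the Cauchy–Schwarz inequality $|\mathbf EF|\le\sqrt\delta\,\|F\|$, so $\mathrm{Var}\,F\ge(1-\delta)\|F\|^2$. We also have

$$\mathbf EF(-Z)^2\le\|F\|^2/\delta^2,\qquad\mathbf EF(Z)^2\le\|F\|^2/(\delta-\delta^2).$$

The same bounds hold for $G$. Hence

$$|\mathbf EF(X_z)G(\tilde X_z)|=\delta^2\,\big|\mathbf EF(-Z)G(Z)+\mathbf EF(Z)G(-Z)\big|\le2\sqrt{\frac\delta{1-\delta}}\;\|F\|\,\|G\|.$$

So $\rho=\big(2\sqrt{\delta/(1-\delta)}+\delta\big)/(1-\delta)$ will do. ■

Let $\kappa(t)=\min(1,\max(0,\frac12+t/h))$, applied to vectors coordinatewise. This function is nondecreasing and satisfies $\kappa(-t)=1-\kappa(t)$. Therefore $\kappa(X_z)+\kappa(\tilde X_z)\ge1$. Define a metric on $V$ by

$$l(z,z')=\max\big(|\kappa(X_z)-\kappa(X_{z'})|,\;|\kappa(\tilde X_z)-\kappa(\tilde X_{z'})|\big).$$

**Claim 6.4** *With probability at least $1-2/n$ there are $u,v\in V$ with $l(u,v)=1$, $\;l_u=\kappa(X)$ and $l_v=\kappa(\tilde X)$.*

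**Proof:** We have $\Pr[\kappa(X_z)=0]=\delta^2e^{-h/2}=(\ln n)/n$. So with the stated probability there are $u,v$ with $\kappa(X_u)=0$ and $\kappa(\tilde X_v)=0$. Then $\kappa(\tilde X_u)=\kappa(X_v)=1$. For every $z$,

$$l(u,z)=\max(\kappa(X_z),\,1-\kappa(\tilde X_z))=\kappa(X_z),$$

and likewise $l(v,z)=\kappa(\tilde X_z)$. ■

Let $y$ be an oblivious node packing of ratio $D$. For a set $A$ of its family, put $A'=\kappa^{-1}(A)$ and $q_A=\Pr[X\in A']$. By Claim 6.3, the probability that $A'$ contains exactly one of $X,\tilde X$ is at most $2(1+\rho)q_A(1-q_A)$. Property 2 and Claim 6.4 give

$$\frac{1-2/n}D\le2(1+\rho)\int q_A(1-q_A)\,dy(A).\tag{8}$$

Suppose $0<q_A<1$, and take the signed distance in the supremum norm,

$$\Phi(x)=\mathrm{dist}(x,A')-\mathrm{dist}(x,\mathbf R^n\setminus A').$$

This function is nonexpansive, and $A'=\{\Phi\le0\}$ because $A'$ is closed. If $|\Phi(x)|\le r$, then $A'$ splits the cube with centre $x$ and side $2(r+\delta)$. In that case $A$ splits the cube with centre $\kappa(x)$ and side $2(r+\delta)/h$.

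By Lemma 6.1(i), $q_A(1-q_A)$ is thus at most the probability that $A$ splits this last cube when $x$ has law $\nu^n_{\sqrt2\delta}$. Integrating over $A$ and using property 1,

$$\int q_A(1-q_A)\,dy(A)\le\frac{2(r+\delta)}h=(1+o(1))\frac{\ln2}{2\ln n}.$$

With (8) this gives $1/D\le(1+o(1))/\log_2n$, and Theorem 5.2 follows. ■

## 7 Embeddings into $L_p$

A probability distribution on nonexpansive functions defines a map $u\mapsto\Phi(l_u)$ into $L_p$ that expands no distance. Let $D_p(n)$ be the infimum of the numbers $D$ for which one such distribution satisfies

$$\big(\mathbf E|\Phi(l_u)-\Phi(l_v)|^p\big)^{1/p}\ge l(u,v)/D$$

for every metric on $V$ and all $u,v$. Let $\Lambda$ be a standard logistic variable, so that $\Pr[\Lambda>t]=1/(1+e^t)$.

**Theorem 7.1** *For each fixed $p\ge1$, as $n\to\infty$,*

$$D_p(n)=(2+o(1))\frac{\ln n}{(\mathbf E|\Lambda|^p)^{1/p}},\qquad\text{where}\quad\mathbf E|\Lambda|^p=2\,\Gamma(p+1)\sum_{j\ge1}\frac{(-1)^{j-1}}{j^p}.$$

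*The upper bound is attained by random seeds whose distribution does not depend on $p$.*

In particular $D_1(n)\sim\log_2n$ and $D_2(n)\sim\frac{2\sqrt3}\pi\ln n$.

**Proof:** *Upper bound.* Let $M=\sqrt{\ln n}$ and $I=[-M,\ln n+M]$. Choose $s$ uniformly from $I$, and then choose $S$ from $\pi_\lambda$ with $\lambda=e^{-s}$. Take $\Phi(x)=\min_{z\in S}x_z$, or $\Phi=0$ if $S$ is empty.

By scaling, assume $l(u,v)=1$. Put $T_u=\min(\frac12,l(u,S))$, with $l(u,\emptyset)=\infty$, and define $T_v$ likewise. Then $|\Phi(l_u)-\Phi(l_v)|\ge|T_u-T_v|$. Given $s$, the variables $T_u$ and $T_v$ are independent, because the open balls of radius $\frac12$ about $u$ and $v$ are disjoint. Let

$$R_u(\sigma)=\min\Big(\tfrac12,\;\inf\{t\ge0:|B(u,t)|\ge e^\sigma\}\Big).$$

This is 0 for $\sigma\le0$ and $\frac12$ for $\sigma>\ln n$.

Let $G,G'$ be independent copies of $\ln Z$. Their difference has the law of $\Lambda$. For fixed $s$ and $0\le t<\frac12$,

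$$\Pr[T_u>t]=\exp(-e^{-s}|B(u,t)|)=\Pr[R_u(s+G)>t].$$

So $(T_u,T_v)$ has the law of $(R_u(s+G),R_v(s+G'))$.

Let $\mathcal E$ be the event that $|G|\le M$ and $|G'|\le M$. On $\mathcal E$,

$$\int_I\big(R_u(s+G)-R_v(s+G')\big)\,ds=b+\frac{G-G'}2,$$

where $b=\int_0^{\ln n}(R_u-R_v)$ is a constant. Apply Jensen's inequality to the average over $s$. Then use convexity and the symmetry between $G$ and $G'$ to remove $b$. This gives

$$\mathbf E|T_u-T_v|^p\ge\frac{\mathbf E\big[\,|b+(G-G')/2|^p\,\mathbf 1_{\mathcal E}\big]}{|I|^p}\ge\frac{\mathbf E\big[\,|G-G'|^p\,\mathbf 1_{\mathcal E}\big]}{(2|I|)^p}=(1-o(1))\frac{\mathbf E|\Lambda|^p}{(2\ln n)^p}.$$

*Lower bound.* Use the random metric of Section 6. For a nonexpansive $\Phi$, the function $\Phi'(x)=h\,\Phi(\kappa(x))$ is also nonexpansive. Put $\Delta=\Phi'(X)-\Phi'(\tilde X)$ and $q(c)=\Pr[\Phi'(X)>c]$. For $a\ge0$,

$$\mathbf E(\Delta-a)_+=\int_{-\infty}^\infty\Pr[\Phi'(X)>c+a,\;\Phi'(\tilde X)\le c]\,dc.$$

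By Claim 6.3, replacing $\tilde X$ with an independent copy of $X$ changes the integrand by at most $\rho\sqrt{q(c)(1-q(c))}$. By Lemma 6.1(iii), this error integrates to $O(\rho)$. So for each fixed $a$, Lemma 6.1(ii) gives, uniformly in $\Phi$,

$$\mathbf E(\Delta-a)_+\le\ln(1+e^{-a})+o(1)=\mathbf E(\Lambda-a)_++o(1).$$

Lemma 6.1(iii) also gives $\mathbf E(\Delta-a)_+\le K'e^{-a/K'}$ for all $a\ge0$, with $K'$ absolute.

Both $\Delta$ and $\Lambda$ are symmetric random variables. For such a variable $\mathbf E|\Delta|=2\,\mathbf E\Delta_+$, and for $p>1$,

$$\mathbf E|\Delta|^p=2p(p-1)\int_0^\infty a^{p-2}\,\mathbf E(\Delta-a)_+\,da.$$

By dominated convergence, $\mathbf E|\Delta|^p\le\mathbf E|\Lambda|^p+o(1)$, again uniformly in $\Phi$.

Now average over a distribution of $\Phi$ that achieves the factor $D$. By Claim 6.4,

$$(1-2/n)\,(h/D)^p\le\mathbf E|\Lambda|^p+o(1).$$

Since $h\sim2\ln n$, the lower bound follows. The series for $\mathbf E|\Lambda|^p$ is the standard evaluation of $2p\int_0^\infty t^{p-1}(1+e^t)^{-1}dt$. ■

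For seed weights that may depend on the metric, Theorems 3.1 and 3.2 place the worst-case ratio between $\frac12\log_2n-O(1)$ and $\log_2n+1$. We do not know its leading constant.
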